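# The Optimal Number of Excess Measurements for Sparsity Pattern Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to second order, how many noisy Gaussian measurements are needed to recover the support of a $k$-sparse vector of length $M\sim\alpha k$. The non-zero entries are arbitrary apart from a lower bound $x_{\min}$ on their magnitudes. With $\gamma=kx_{\min}^2/\sigma^2$, the threshold over all decoders is
$$N=k+(2C(\alpha)+o(1))\,\frac{k}{\log\gamma},$$
where $C(\alpha)$ is given by a scalar variational formula. This holds for partial recovery with arbitrarily small distortion whenever $\gamma\to\infty$, and for exact recovery whenever $\gamma/\log\gamma\gg\log k$. Below the threshold, the worst-case error probability of every decoder tends to one. The constant $C(\alpha)$ lies strictly between the constants in the earlier necessary and sufficient conditions. In particular, it is smaller than the entropy constant obtained by counting supports.

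**Keywords:** *Sparsity Pattern Recovery, Information-Theoretic Limits, Minimax Decoder, Strong Converse, Compressed Sensing.*

## 1. Introduction

Suppose that a vector $x\in\mathbb R^M$ with $k$ non-zero entries is observed through
$$y=Ax+n, \tag{1}$$
where $A\in\mathbb R^{N\times M}$ is a known Gaussian matrix and $n$ is Gaussian noise. Sparsity pattern recovery asks for the set
$$S=\{i: x_i\ne0\}. \tag{2}$$

At high signal-to-noise ratio (SNR), about $k$ measurements are spent on the unknown amplitudes. The cost of locating the support is therefore the *excess* $N-k$. We find the optimal excess, up to a factor $1+o(1)$, when $M$ is proportional to $k$.

## 2. Relation to previous works

Necessary and sufficient conditions that determine the order of $N$ in many regimes were given in [2–7]. Akçakaya and Tarokh [5] showed that $N=O(k)$ suffices for a joint-typicality decoder in the linear regime. Our starting point is the paper of Shaeiri, Karami and Aghagolzadeh [1]. For that decoder, with a fixed tolerance $\delta$, their Theorem 2 gives the sufficient condition
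$$N>k\max\left\{\frac{\sigma^2}{\sigma^2-\delta},\ \frac{x_{\min}^2}{x_{\min}^2-\delta}\right\}. \tag{3}$$
The excess in (3) is proportional to $k$.

The closest results are those of Reeves and Gastpar [8, 9]. They study partial recovery, letting first the dimension and then the SNR grow. In our normalization, their bounds on $(N-k)\log(\mathrm{SNR})/(2k)$ are
$$C_+(\alpha)=\alpha H_b(1/\alpha)\quad\text{and}\quad C_-(\alpha)=C_+(\alpha)-\frac{\alpha-1}{2}\log\frac{\alpha}{\alpha-1}, \tag{4}$$
where $H_b$ is the binary entropy. The upper bound $C_+$ comes from maximum likelihood decoding. The lower bound $C_-$ is the best case of [9, Corollary 6], namely Gaussian amplitudes and vanishing distortion. We show that the optimal constant is strictly between them. Our result also covers exact recovery, and the SNR may grow arbitrarily fast with $k$.

For known i.i.d. priors, Wu and Verdú [10] identified the first-order threshold for stable estimation. The limiting mutual information was found in [11, 12], and our constant comes from the same replica-symmetric potential. Those theorems fix the prior, the SNR and the sampling rate. We need bounds that are uniform over signals of unlimited dynamic range and that resolve an excess of size $o(k)$.

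Several ideas in the proofs are borrowed. Trading measurements for a Gaussian side channel is the basis of the interpolations in [12, 13]. Our maximum over scales is modelled on the Hamilton–Jacobi viewpoint of [14]. Lemma 2 combines a maximal-ball selection, as in the two-ends reduction [15], with an energy estimate in the style of Kaufman [16]. Posterior sampling for arbitrary priors was analyzed, up to constant factors, in [17]. The local union bound in Theorem 2 follows [2, 6].

Section 3 fixes the setting, Section 4 states the results, and Section 5 proves them. Section 6 compares the constants numerically, and Section 7 concludes.

## 3. Definitions and assumptions

Logarithms are natural. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. The standard normal density in any dimension is $\varphi$, and $\mathbb B(z,r)$ is a closed Euclidean ball.

*Measurements:* The entries of $A$ are i.i.d. $\mathcal N(0,1)$, and $n\sim\mathcal N(0,\sigma^2\mathrm I_N)$ is independent of $A$.

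*Signals:* The class $\mathcal X$ consists of all vectors with exactly $k$ non-zero entries, each of magnitude at least $x_{\min}$.

*Regime of sparsity:* Throughout,
$$k\to\infty,\qquad M/k\to\alpha\in(1,\infty),\qquad \gamma=kx_{\min}^2/\sigma^2\to\infty,\qquad m=N-k .$$

*Decoder:* A decoder maps $(A,y)$ to a $k$-element set $\hat S$. It may depend on $k$, $\sigma$ and $x_{\min}$.

*Error metrics:* We use the two metrics of [1], in the worst case over the signal:
$$P_{0\text{-}1}=\sup_{x\in\mathcal X}P(\hat S\ne S),\qquad P_\theta=\sup_{x\in\mathcal X}P(|S\setminus\hat S|\ge\theta k).$$

*Projection matrices:* $\Pi_T$ projects onto the span of the columns of $A$ indexed by $T$, and $\Pi_T^\perp=\mathrm I-\Pi_T$.

*The constant:* Call a real random variable $W$ *admissible* if it has a bounded density and finite variance. Let $B\sim\mathrm{Bernoulli}(1/\alpha)$, $Z\sim\mathcal N(0,1)$ and $W$ be independent. Define
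$$c(W)=\alpha H(B\mid BW+Z)-h(W+Z)+h(W),\qquad C(\alpha)=\sup_{W\text{ admissible}}c(W). \tag{5}$$
The chain rule gives two equivalent forms:
$$c(W)=C_+(\alpha)-\alpha I(B;BW+Z)-I(Z;W+Z), \tag{6}$$
$$c(W)=C_+(\alpha)+h(W)-h(Z)-\alpha I(BW;BW+Z). \tag{7}$$

## 4. Main result

### 4.1. Error events

Fix a small $\theta$. Call a wrong support $T$ *far* if $|S\setminus T|\ge\theta k$, and *near* otherwise. Far supports determine the threshold.

Suppose that all amplitudes equal $x_{\min}$. A far support has residual $\|\Pi_T^\perp y\|^2\le m\sigma^2$ with probability $\gamma^{-m/2}e^{O(m)}$, and there are $e^{(C_+(\alpha)+o(1))k}$ far supports. A union bound over residual tests therefore stops at the constant $C_+$.

To go below it, we bound the posterior probability of far supports under an arbitrary prior. The minimax theorem then gives one decoder for all signals. Near supports are removed afterwards by a local least squares search.

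### 4.2. Results

**Theorem 1 (error bound).** *Suppose that*
$$\liminf_{k\to\infty}\frac{(N-k)\log\gamma}{2k}>C(\alpha). \tag{8}$$
*Then there is a decoder $\tilde S$ with*
$$\sup_{x\in\mathcal X}E|S\setminus\tilde S|\le\frac{2k}{\log\gamma}+o(1).$$
*In particular, $P_\theta\to0$ for every fixed $\theta>0$.*

**Theorem 2 (sufficient condition for exact recovery).** *If (8) holds and $\gamma/(\log\gamma\,\log k)\to\infty$, then there is a decoder with $P_{0\text{-}1}\to0$.*

**Theorem 3 (necessary condition).** *If*
$$\limsup_{k\to\infty}\frac{(N-k)\log\gamma}{2k}<C(\alpha),$$
*then there is $\theta>0$ such that $P_\theta\to1$, and hence $P_{0\text{-}1}\to1$, for every sequence of decoders.*

**Proposition 1.** *For every $\alpha>1$,*
$$0<C_-(\alpha)<C(\alpha)\le C_+(\alpha)-\tfrac14\min\{1,\alpha-1\}.$$

For fixed $x_{\min}$ and $\sigma$, these results replace (3) by the sharp exact-recovery threshold
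$$N=k+(2C(\alpha)+o(1))\frac{k}{\log k}.$$
They also cover a bounded excess. With $N=k+m$ for a fixed $m\ge1$, the threshold for exact recovery is $\log\gamma=(2C(\alpha)+o(1))k/m$.

## 5. Proofs

### 5.1. Proof of Theorem 1

Rescale so that $\sigma=1$. Choose $c_1$ strictly between the two sides of (8). After discarding rows, we may assume $m=\lceil 2c_1k/\log\gamma\rceil$, so that $1\le m=o(k)$. Fix $\varepsilon\in(0,1/4]$ with
$$9\varepsilon+\tfrac32\varepsilon\log(2e/\varepsilon^3)<c_1-C(\alpha). \tag{9}$$

Until the last step, the signal $X$ is drawn from an arbitrary finitely supported prior $\pi$ on $\mathcal X$.

*Asymptotic notation.* An event is *negligible* if its probability is $O(k^{-p})$ for every $p$, uniformly in $\pi$ and in all deterministic indices. We write $\xi\lesssim\zeta$ if $\{\xi>\zeta+\delta k\}$ is negligible for every fixed $\delta>0$. Polynomially many such relations hold simultaneously, and boundedly many can be chained.

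We repeatedly use one consequence of Markov's inequality. Let $p$ be the conditional density of $\xi$ given some variables, and let $\tilde p$ be any other density determined by those variables. Then
$$P\big(\tilde p(\xi)>e^up(\xi)\big)\le e^{-u},\qquad\text{so that}\qquad\log\tilde p(\xi)\lesssim\log p(\xi). \tag{10}$$

*Information gains.* For an observation $\mathcal O$, let $L(\mathcal O)$ be minus the logarithm of the posterior probability of the true signal given $\mathcal O$. Put
$$\imath(\mathcal O'\mid\mathcal O)=L(\mathcal O)-L(\mathcal O,\mathcal O').$$
Let $\mathcal D_j$ consist of the first $j$ rows of $A$ and their measurements. A *fresh block* $\mathcal G=(G,y')$ consists of $\ell\le k$ measurements $y'=GX+n'$, with $(G,n')$ independent of $(X,\mathcal O)$. Bayes' rule gives
$$\imath(\mathcal G\mid\mathcal O)=\log\varphi(n')-\log p(y'\mid G,\mathcal O). \tag{11}$$

*Side information.* Let $(\omega_s)$ be an independent standard Brownian motion in $\mathbb R^M$, and set
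$$V_s=X+\omega_s/s,\qquad t=\varepsilon^3k,\qquad U=(V_t,S).$$
For $s\le s'$, $V_s$ is $V_{s'}$ plus independent noise. These variables are used only in the analysis. On the grid $\Sigma=\{te^{-i/k}: i=0,1,\dots,7Mk\}$, define
$$J_j(s)=L(\mathcal D_j,V_s)-L(\mathcal D_j,U),$$
$$\Phi_j(s)=J_j(s)-\frac{k-j}2\log\frac ts,\qquad \Gamma_j=\max_{s\in\Sigma}\Phi_j(s).$$
We will show that $\Gamma_0\lesssim C(\alpha)k$ and that $\Gamma_j$ barely increases as rows are added.

**Lemma 1.** *Let $\tilde X$ be a function of $\mathcal O$. Suppose that $1+\|X-\tilde X\|^2\le v$ outside a negligible event, where $v$ is deterministic. Then $\imath(\mathcal G\mid\mathcal O)\lesssim\frac\ell2\log v$.*

*Proof.* Apply (10) in (11), with $\tilde p$ the density of $\mathcal N(G\tilde X,v\mathrm I)$. This gives
$$\imath(\mathcal G\mid\mathcal O)\lesssim\frac\ell2\log v-\frac{\|n'\|^2}2+\frac{\|y'-G\tilde X\|^2}{2v}.$$
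Both $\|n'\|^2$ and $\|y'-G\tilde X\|^2/(1+\|X-\tilde X\|^2)$ are $\chi^2_\ell$ variables, so they concentrate at $\ell$. ∎

The next lemma says that if a fresh block is uninformative, then so is a more accurate side observation.

**Lemma 2.** *Fix $\lambda\in(0,1)$, and put $\ell=\lfloor\lambda k\rfloor$ and $D=2\ell/\varepsilon^2$. Let $\mathcal O=(\mathcal D_j,V_s)$ with $s\le t$. There is a function $w\ge1$ of $(X,\mathcal O)$ with the following properties.*

*(a) A fresh block of $\ell$ rows satisfies $\imath(\mathcal G\mid\mathcal O)\gtrsim\frac\ell2\log w-3\varepsilon\ell$.*

*(b) For each $s'\ge s$, on the event $s'w\le k$,*
$$\imath(V_{s'}\mid\mathcal O)\lesssim\frac D2\log\frac{3M}{sw}+\frac{(s'-s)w}2 .$$

*Proof.* Let $\nu$ be the posterior given $\mathcal O$. Start with the set $\mathcal R$ of its atoms in $\mathbb B(V_s,\sqrt{2M/s})$. This set contains $X$ outside a negligible event.

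Choose a ball maximizing
$$\nu(\mathcal R\cap\mathbb B(z,r))\,(1+r^2)^{-D/2}.$$
Call $\mathcal R\cap\mathbb B(z,r)$ a *cell*, remove it from $\mathcal R$, and repeat until $\mathcal R$ is empty. Only the smallest enclosing balls of finitely many sets need be considered, so the choices exist and can be made measurably.

Let $Q$ be the cell containing $X$, with ball $\mathbb B(z,r)$, and put $w=1+r^2$. Given $(\mathcal O,Q)$, the law of $X$ is $\nu_Q=\nu(\cdot\mid Q)$. By maximality,
$$\nu_Q(\mathbb B(z',r'))\le\Big(\frac{1+r'^2}{w}\Big)^{D/2}\qquad\text{for all }z',r'. \tag{12}$$
Comparison with the initial ball gives $\nu(Q)\ge\nu(\mathcal R)(sw/(3M))^{D/2}$, where $\mathcal R$ is the set remaining when $Q$ is chosen. The cells chosen after $\nu(\mathcal R)$ drops below $e^{-\sqrt k}$ have total mass below $e^{-\sqrt k}$. Hence
$$-\log\nu(Q)\lesssim\frac D2\log\frac{3M}{sw}. \tag{13}$$

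*Proof of (b).* We have $L(\mathcal O)=L(\mathcal O,Q)-\log\nu(Q)$ and $L(\mathcal O,V_{s'})\ge L(\mathcal O,Q,V_{s'})$. Thus
$$\imath(V_{s'}\mid\mathcal O)\le-\log\nu(Q)+\imath(V_{s'}\mid\mathcal O,Q).$$
Given $V_s$, observing $V_{s'}$ amounts to observing $(s'-s)X+\omega_{s'}-\omega_s$. Apply (10) with the density that this vector would have if $X$ were $z$:
$$\imath(V_{s'}\mid\mathcal O,Q)\lesssim\tfrac12(s'-s)\|X-z\|^2+\langle X-z,\omega_{s'}-\omega_s\rangle .$$
The last term is conditionally centred Gaussian with variance at most $s'w\le k$. Together with (13), this proves (b).

*Proof of (a).* By (10), $\log p(y'\mid G,\mathcal O)\lesssim\log p(y'\mid G,\mathcal O,Q)$. In view of (11), it suffices to show
$$\log\int\varphi(y'-Gx')\,\nu_Q(dx')\lesssim-\frac\ell2\log(2\pi ew)+3\varepsilon\ell. \tag{14}$$
Translate so that $z=0$, replacing $y'$ by $y'-Gz$. Put $b^2=1+\|X\|^2$. By (12), $b^2\ge(1-\varepsilon)w$ outside a negligible event. Gaussian conditioning gives
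$$E\big[\varphi(y'-Gx')\mid\mathcal O,X,y'\big]=(2\pi v)^{-\ell/2}\exp\Big(-\frac{(1-\kappa)^2\|y'\|^2}{2v}\Big), \tag{15}$$
where
$$\kappa=\frac{\langle X,x'\rangle}{b^2},\qquad v=1+\|x'\|^2-\frac{\langle X,x'\rangle^2}{b^2}.$$
Write $x'=x'_\parallel+x'_\perp$ relative to a line through $0$ and $X$, and set $\rho^2=(1+\|x'_\perp\|^2)/w$. For $x'\in Q$ we have $\rho^2w\le v\le w$. We split the $\nu_Q$-integral of (15) at $\rho_0=\sqrt{1-\varepsilon^2}$.

If $\rho>\rho_0$, then $\|x'_\parallel\|\le\varepsilon\sqrt w$, so $|\kappa|\le2\varepsilon$. Thus (15) is at most
$$(2\pi w\rho_0^2)^{-\ell/2}\exp\Big(-(1-5\varepsilon)\frac{\|y'\|^2}{2b^2}\Big).$$
Since $\|y'\|^2/b^2\sim\chi^2_\ell$ and $-\log\rho_0^2\le\varepsilon$, this part obeys the bound in (14).

For $0<u\le1$, the set $Q\cap\{\rho\le u\}$ is covered by at most $\lceil\sqrt D/u\rceil$ balls centred on the line, each with $1+r'^2=u^2w(1+1/D)$. So (12) gives $\nu_Q(\rho\le u)\le4\sqrt D\,u^{D-1}$. Integrating by parts and using $D-1-\ell\ge\ell/\varepsilon^2$, we get
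$$\int_{\rho\le\rho_0}\rho^{-\ell}\,d\nu_Q\le8\sqrt D\,\rho_0^{D-1-\ell}\le8\sqrt D\,e^{-\ell/2}.$$
The second part is therefore at most $8\sqrt D\,(2\pi ew)^{-\ell/2}$. The conditional Markov inequality now yields (14). ∎

**Lemma 3.** $\Gamma_0\lesssim C(\alpha)k$.

*Proof.* We first bound the mean $EJ_0(s)=I(X;U\mid V_s)$. A uniformly chosen coordinate of $\sqrt sX$ has the law of $B_kW$. Here $B_k\sim\mathrm{Bernoulli}(k/M)$, and $W$ is independent and finitely supported, with $W^2\ge s\gamma/k$. Put $\eta=\sqrt{s/t}\le1$.

The channel from $X$ to $(U,V_s)$ acts independently and identically on the coordinates. Subadditivity and concavity of conditional entropy therefore give
$$\begin{aligned}EJ_0(s)&\le M\,H(B_k\mid B_kW+Z)+k\big[I(W;W+\eta Z)-I(W;W+Z)\big]\\&=\frac k2\log\frac ts+k\Big[\frac MkH(B_k\mid B_kW+Z)+h(W+\eta Z)-h(W+Z)\Big].\end{aligned}\tag{16}$$
We claim that the last bracket is at most $C(\alpha)+o(1)$, uniformly in $\pi$ and $s$.

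If $\eta>\gamma^{-1/4}$, then $W^2\ge\varepsilon^3\sqrt\gamma\to\infty$. The conditional entropy is $o(1)$ by Fano's inequality, and the difference of differential entropies is non-positive. The claim follows because $C(\alpha)>0$ by Proposition 1.

If $\eta\le\gamma^{-1/4}$, consider the admissible variable $W'=W+\eta Z'$, with $Z'$ an independent standard normal. Then
$$h(W'+Z)-h(W+Z)=I(Z';W'+Z)\le\eta^2/2 .$$
The laws of $(B_k,B_kW+Z)$ and $(B,BW'+Z)$ are within $\eta+o(1)$ in total variation. The conditional entropy of a binary variable is uniformly continuous in this distance. Indeed, it is the least expected logarithmic loss, and restricting predictions to $[\delta,1-\delta]$ makes the loss bounded at a cost of at most $-\log(1-\delta)$. So the bracket is at most $c(W')+o(1)$, which proves the claim.

Next we show concentration given $X$. As a function of $\zeta=\omega_s/\sqrt s$,
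$$L(V_s)=\log\sum_{x'}\frac{\pi(x')}{\pi(X)}\exp\Big(\sqrt s\langle x'-X,\zeta\rangle-\frac s2\|x'-X\|^2\Big).$$
Its gradient is $\sqrt s\,(E[X\mid V_s]-X)=\zeta-E[\zeta\mid V_s]$, whose norm has $p$-th moment $O(k^{p/2})$ for every prior. The Maurey–Pisier inequality [18] states that $E|f(\zeta)-Ef(\zeta)|^p\le K_pE\|\nabla f(\zeta)\|^p$, with $K_p$ independent of the dimension. Apply it conditionally on $X$. The same argument applies to $L(U)$, with $s=t$ and the sum restricted to vectors with support $S$. Hence
$$J_0(s)\lesssim E[J_0(s)\mid X].$$

Finally, let $\mu$ be the supremum of $EJ_0(s)$ over all finitely supported priors. Let $\mathcal E$ be the set of atoms $x$ with $E[J_0(s)\mid X=x]>\mu+\sqrt k$. If $\pi(\mathcal E)>0$, put $\pi'=\pi(\cdot\mid\mathcal E)$ and define $J_0'(s)$ using $\pi'$. Then
$$J_0(s)-J_0'(s)=\log\frac{p_{\pi'}(U)}{p_\pi(U)}-\log\frac{p_{\pi'}(V_s)}{p_\pi(V_s)} .$$
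The first logarithm is at most $-\log\pi(\mathcal E)$, and the second has non-negative mean under $\pi'$. Taking means under $\pi'$ gives $\mu+\sqrt k\le\mu-\log\pi(\mathcal E)$. Thus $\mathcal E$ is negligible and $J_0(s)\lesssim\mu$. Now use (16) and a union bound over $\Sigma$. ∎

**Lemma 4.** *There is a deterministic $j$ with $\varepsilon k\le k-j\le2\varepsilon k$ such that $\Gamma_j\lesssim(C(\alpha)+5\varepsilon)k$.*

*Proof.* Put $K=4\alpha/\varepsilon^4$. The ratio $(u-1-\log u)/\log(K/u)$ has a positive infimum on $(0,1-\varepsilon]$. We can therefore fix $\lambda\le\varepsilon$ so small that, with $\ell$ and $D$ as in Lemma 2,
$$(D+\ell)\log(K/u)\le\varepsilon k\,(u-1-\log u)\qquad(0<u\le1-\varepsilon). \tag{17}$$
It suffices to prove
$$\Gamma_{j+\ell}\lesssim\Gamma_j+5\varepsilon\ell\qquad\text{whenever } d:=k-j>2\varepsilon k, \tag{18}$$
since boundedly many applications of (18), together with Lemma 3, give the result.

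Let $\mathcal G$ be the next $\ell$ measurements. Fix $s\in\Sigma$ and put $\mathcal O=(\mathcal D_j,V_s)$. By (11) and (10),
$$J_j(s)-J_{j+\ell}(s)=\imath(\mathcal G\mid\mathcal O)-\imath(\mathcal G\mid\mathcal D_j,U)=\log\frac{p(y'\mid G,\mathcal D_j,U)}{p(y'\mid G,\mathcal O)}\gtrsim0. \tag{19}$$
Here we used that the numerator is unchanged by conditioning also on $V_s$.

Let $F$ be the submatrix of $A$ formed by the first $j$ rows and the columns in $S$, and let $F^+$ be its pseudoinverse. Given $(\mathcal D_j,U)$, estimate $X$ by the vector supported on $S$ with
$$\tilde X_S=(V_t)_S+F^+\big(y_{1:j}-F(V_t)_S\big).$$
The error is the orthogonal sum of $(\mathrm I-F^+F)(\omega_t)_S/t$ and $F^+n_{1:j}$. Their squared norms have laws $\chi^2_d/t$ and $\chi^2_j/\chi^2_{d+1}$, the latter by the standard inverse Wishart identity. Since $k/d\le\varepsilon d/t$, we have $1+\|X-\tilde X\|^2\le(1+2\varepsilon)d/t$ outside a negligible event. By Lemma 1,
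$$\imath(\mathcal G\mid\mathcal D_j,U)\lesssim\frac\ell2\log\frac dt+\varepsilon\ell. \tag{20}$$

Take $w$ from Lemma 2, and put
$$\bar w=\max\{w,d/t\},\qquad u=s\bar w/d\ge s/t .$$
Use Lemma 2(a) and (20) when $w\ge d/t$, and (19) otherwise. In both cases $J_j(s)-J_{j+\ell}(s)\gtrsim\frac\ell2\log(ut/s)-4\varepsilon\ell$. Equivalently,
$$\Phi_{j+\ell}(s)\lesssim\Phi_j(s)+\frac\ell2\log\frac1u+4\varepsilon\ell. \tag{21}$$
If $u\ge1-\varepsilon$, the right side is at most $\Gamma_j+5\varepsilon\ell$.

If $u<1-\varepsilon$, let $s'$ be the largest grid point not exceeding $s/u$, noting that $s\le s/u\le t$. Then
$$s'w\le d,\qquad (s'-s)w\le d(1-u),\qquad \log(s'/s)\ge\log(1/u)-1/k .$$
Since $w\ge1$ and $d/t\le\varepsilon^{-3}$, we have $w\ge\varepsilon^3\bar w$, and so $3M/(sw)\le K/u$. Lemma 2(b) holds simultaneously for all grid points, so it applies to this random $s'$:
$$\Phi_j(s)-\Phi_j(s')=\imath(V_{s'}\mid\mathcal O)-\frac d2\log\frac{s'}s\lesssim\frac D2\log\frac Ku-\frac d2(u-1-\log u).$$
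Substituting into (21) and using (17) gives $\Phi_{j+\ell}(s)\lesssim\Gamma_j+4\varepsilon\ell$. A union bound over $s$ proves (18). ∎

**The posterior concentrates near the signal.** Let $X'$ be a sample from the posterior given $\mathcal D_N$, and let $S'$ be its support. We show that the event $\|X'-X\|^2\ge\gamma/\log\gamma$ is negligible.

We first exclude very large distances. If $x'$ has a $k$-element support $T\ne S$, then $A(X-x')$ is the product of the standard Gaussian $N\times(k+1)$ matrix
$$\big[A_T,\ A_{S\setminus T}X_{S\setminus T}/\|X_{S\setminus T}\|\big]$$
and a vector of norm $\|X-x'\|$. For $T=S$, use $A_S$ instead.

The least singular value of an $N\times p$ Gaussian matrix with $p\le N$ is below $u$ with probability at most $p^{3/2}u$, because some column must then lie within $\sqrt p\,u$ of the span of the others. Take a union bound over at most $2^M$ sets $T$. Outside a negligible event, $\|A(X-x')\|\ge e^{-2M}\|X-x'\|$ for all $x'\in\mathcal X$. Both $y-AX$ and $y-AX'$ are standard Gaussian vectors, so the event $\|X-X'\|>e^{3M}$ is negligible.

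Now fix $r$ with $\sqrt{\gamma/\log\gamma}\le r\le e^{3M}$. Let $p_r$ be the posterior mass, given $\mathcal D_N$, of the shell $\{x':r\le\|x'-X\|<2r\}$. Take $j$ from Lemma 4, put $d=k-j$, and let $\nu$ be the posterior given $\mathcal D_j$. The remaining measurements form a fresh block with $\ell=d+m\le3\varepsilon k$ rows.

For $x'$ in the shell, the mean of $\varphi(n'+G(X-x'))$ over $G$ is at most $(2\pi r^2)^{-\ell/2}$. Bayes' rule, (11) and Markov's inequality give
$$\log p_r\lesssim L(\mathcal D_j)-L(\mathcal D_N)+\log\nu(\mathbb B(X,2r))-\ell\log r+\ell/2. \tag{22}$$

For large $k$, $d/r^2$ lies in $[te^{-6M},t]$. Let $s$ be the largest grid point not exceeding it. Restricting the following integral to $\mathbb B(X,2r)$ and applying Jensen's inequality, we get
$$L(\mathcal D_j,V_s)-L(\mathcal D_j)=\log\int e^{\langle x'-X,\omega_s\rangle-s\|x'-X\|^2/2}\,\nu(dx')\gtrsim\log\nu(\mathbb B(X,2r))-2d. \tag{23}$$
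The centred Gaussian term dropped here has variance at most $4sr^2\le4k$.

Next use (10), followed by Lemma 1 with $\tilde X$ equal to $V_t$ restricted to $S$:
$$L(\mathcal D_N)\gtrsim L(\mathcal D_N,U)\gtrsim L(\mathcal D_j,U)-\frac\ell2\log\frac2{\varepsilon^3}. \tag{24}$$

Since $t\le d$, we have $J_j(s)\le\Gamma_j+d\log r+1$. Combining (22)–(24) with Lemma 4 yields
$$\begin{aligned}\log p_r&\lesssim J_j(s)+2d+\frac\ell2\log\frac{2e}{\varepsilon^3}-\ell\log r\\&\lesssim\Big(C(\alpha)+9\varepsilon+\frac{3\varepsilon}2\log\frac{2e}{\varepsilon^3}\Big)k-m\log r .\end{aligned}$$
But $m\log r\ge(c_1-o(1))k$. By (9), $p_r$ is exponentially small outside a negligible event. Summing over $O(M)$ dyadic shells proves the assertion.

Since $\|X-X'\|^2\ge|S\setminus S'|\,\gamma/k$, it follows that
$$E|S\setminus S'|\le k/\log\gamma+o(1)\qquad\text{uniformly in }\pi. \tag{25}$$

**One decoder for all signals.** Consider the measurable maps $\psi$ from $(A,y)$ to $\{v\in[0,1]^M:\sum_iv_i=k\}$. They form a convex, weak-* compact subset of $L^\infty$. The risk
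$$R(\psi,\pi)=E\sum_{i\in S}(1-\psi_i)$$
is affine in each argument. It is weak-* continuous in $\psi$, because $(A,y)$ has a density.

Fan's minimax theorem [19] permits interchanging the minimum and the supremum for a bi-affine function on two convex sets, provided that the first set is compact and the function is continuous on it. Hence
$$\min_\psi\sup_\pi R(\psi,\pi)=\sup_\pi\min_\psi R(\psi,\pi).$$
Choosing $\psi_i=P(i\in S\mid\mathcal D_N)$ bounds the right side by (25). So a single $\psi$ satisfies that bound for every $x\in\mathcal X$.

Let $\tilde S$ index the $k$ largest coordinates of this $\psi$. Then $\|1_{\tilde S}-\psi\|_1\le\|1_S-\psi\|_1$, and the triangle inequality gives $|S\setminus\tilde S|\le2\sum_{i\in S}(1-\psi_i)$. This proves Theorem 1. ∎

### 5.2. Proof of Theorem 2

Keep $\sigma=1$, $c_1$, $m$ and $\tilde S$ as above. Put $K_1=4e^2\alpha$. Fix a small $\theta>0$ such that $2u\log(K_1/u^2)\le c_1/3$ for $0<u\le2\theta$.

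Let $\hat S$ minimize $\|\Pi_T^\perp y\|$ over the $k$-element sets $T$ with $|T\setminus\tilde S|\le\theta k$. By Theorem 1, $S$ is among these sets with probability tending to one, uniformly in $x$. In that case an error requires a set $T$ with
$$1\le q:=|S\setminus T|\le2\theta k,\qquad \|\Pi_T^\perp y\|\le\|\Pi_S^\perp y\|. \tag{26}$$

Fix such a $T$, and put $\Lambda=\|\Pi_T^\perp Ax\|^2$ and $\chi=\|(\Pi_T-\Pi_{S\cap T})n\|^2$. Since $\|\Pi_S^\perp n\|^2\le\|\Pi_T^\perp n\|^2+\chi$, event (26) implies
$$\chi\ge\Lambda+2\langle\Pi_T^\perp Ax,n\rangle .$$
Given $A$, the variable $\chi\sim\chi_q^2$ is independent of the inner product, which is $\mathcal N(0,\Lambda)$. Chernoff's bound with parameter $1/4$ bounds the conditional probability by $2^{q/2}e^{-\Lambda/8}$.

Now $\Lambda\sim\|x_{S\setminus T}\|^2\chi^2_m$. With $u=q/k$, the total contribution of a given $q$ is therefore at most
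$$\binom kq\binom{M-k}q2^{q/2}\Big(1+\frac{u\gamma}4\Big)^{-m/2}\le\Big(\frac{K_1}{u^2}\Big)^q\exp\Big(-c_1k\,\frac{\log(1+u\gamma/4)}{\log\gamma}\Big). \tag{27}$$
For large $k$ and all $1/k\le u\le2\theta$, we claim that
$$c_1\frac{\log(1+u\gamma/4)}{\log\gamma}\ge2u\log\frac{K_1}{u^2}.$$
There are three ranges to check.

- If $u\ge\gamma^{-1/2}$, the left side is at least $c_1/3$, and the choice of $\theta$ applies.
- If $4/\gamma\le u<\gamma^{-1/2}$, the left side is at least $c_1\log2/\log\gamma$, while the right side is $O(\gamma^{-1/2}\log\gamma)$.
- If $u<4/\gamma$, the left side is at least $c_1u\gamma/(8\log\gamma)$ and the right side is at most $2u\log(K_1k^2)$. The hypothesis on $\gamma$ applies.

So (27) is at most $(u^2/K_1)^q\le q^2k^{-2}K_1^{-q}$. The sum over $q$ is $O(k^{-2})$. ∎

### 5.3. Proof of Theorem 3

Extra measurements can only help and $C(\alpha)>0$, so we may assume $m\ge0$. Choose an admissible $W$ and $\delta>0$ such that
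$$\tfrac m2\log\gamma\le(c(W)-4\delta)k\qquad\text{for large }k. \tag{28}$$
In particular, $m=o(k)$.

We may also assume $b_0\le|W|\le b_1$ for positive constants $b_0,b_1$. Indeed, let $W_E$ be $W$ conditioned on this event $E$. As $b_0\to0$ and $b_1\to\infty$, we have $h(W_E)\to h(W)$. Also
$$P(E)\,I(BW_E;BW_E+Z)\le I(BW;BW+Z).$$
By (7), $\liminf c(W_E)\ge c(W)$.

Rescale the model so that $x_{\min}=b_0$, which leaves $\gamma$ unchanged. Let $X$ have a uniformly random support of size $k$, with independent non-zero entries drawn from the density $f$ of $W$. Let $A'$ consist of the first $k$ rows of $A$.

We give the decoder $A$, the noiseless vector $v=A'X$, and the last $m$ noisy measurements. It can simulate the original data from these. For the analysis, take an independent $n^\circ\sim\mathcal N(0,\mathrm I_k)$, and put
$$y^\circ=v+n^\circ,\qquad \xi=-\log p(y^\circ\mid A')\ge0 .$$

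**Step 1: the mean of $\xi$.** Define $V_s$ as before, with $V_0$ uninformative, and put $F_j(s)=I(X;y^\circ_{1:j},V_s\mid A')$. The I-MMSE identity [20] says that $2F_j'(s)$ is the minimum mean square error of $X$ from these observations. In particular, $0\le 2F_j'\le kb_1^2$. The Gaussian maximum entropy bound and $\log u\le\log(k/e)+u/k$ give
$$F_{j+1}(s)-F_j(s)\le\tfrac12\log(1+2F_j'(s))\le\tfrac12\log\frac ke+\frac1{2k}+\frac{F_j'(s)}k .$$
Let $\bar F_j(s)$ be the average of $F_j$ over $[s,s+k^{-1/2}]$. Then $|\bar F_j''|=O(k^{3/2})$ and $|\bar F_j-F_j|=O(\sqrt k)$. Averaging the last inequality and using Taylor's formula gives
$$\bar F_{j+1}(s)\le\bar F_j(s+1/k)+\tfrac12\log(k/e)+O(k^{-1/2}).$$
After $k$ iterations,
$$F_k(0)\le F_0(1)+\tfrac k2\log(k/e)+O(\sqrt k).$$
Now $F_0(1)\le M\,I(X_1;X_1+Z)$ and $E\xi=F_k(0)+kh(Z)$. Therefore
$$E\xi\le k\big[\alpha I(BW;BW+Z)+h(Z)\big]+\frac k2\log\frac ke+o(k). \tag{29}$$

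**Step 2: concentration given $X$.** Define $\xi^{(i)}$ like $\xi$, with row $i$ deleted. Then $\xi-\xi^{(i)}$ is minus the logarithm of the conditional density of $y_i^\circ$ given $A'$ and the other coordinates of $y^\circ$. It is non-negative, because this density is at most $(2\pi)^{-1/2}$. By (10), it exceeds
$$\tfrac12\log(2\pi k)+(y_i^\circ)^2/(2k)+u$$
with probability at most $e^{-u}$. Its second moment is thus $O(\log^2k)$.

Given $X$, the rows and their measurements are independent. The Efron–Stein inequality [21] gives
$$E\operatorname{Var}(\xi\mid X)\le\sum_iE(\xi-\xi^{(i)})^2=O(k\log^2k).$$
Let $\mathcal E=\{x:E[\xi\mid X=x]\le E\xi+\delta k\}$. Since $\xi\ge0$ and $E\xi=O(k\log k)$, Markov's inequality gives
$$P(X\in\mathcal E)\ge\frac{\delta k}{E\xi+\delta k}=\Omega(1/\log k). \tag{30}$$
By Chebyshev's inequality, $P(X\in\mathcal E,\ \xi>E\xi+2\delta k)=O(k^{-1}\log^2k)$.

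**Step 3: the posterior probability of the true support.** By a change of variables,
$$-\log P(S\mid A',v)=\log\binom Mk-\sum_{i\in S}\log f(X_i)+\log|\det A'_S|+\log p(v\mid A').$$
Outside an event of probability $O(k^{-1/2})$, the last three terms satisfy the following estimates.

- By Chebyshev's inequality, $-\sum_{i\in S}\log f(X_i)=kh(W)+o(k)$.
- The squared determinant is a product of independent $\chi^2_1,\dots,\chi_k^2$ variables. Chebyshev's inequality gives $\log|\det A'_S|=\frac k2\log(k/e)+o(k)$.
- Applying (10) to $y^\circ$ given $(A',n^\circ)$ gives $\log p(v\mid A')\ge-\xi-\sqrt k$.

Combine these with (7), (29) and Step 2. On $\{X\in\mathcal E\}$, outside an event of probability $O(k^{-1/2})$,
$$-\log P(S\mid A',v)\ge(c(W)-2\delta)k-o(k). \tag{31}$$

The last $m$ measurements $y'$ multiply this posterior probability by $p(y'\mid S,A,v)/p(y'\mid A,v)$. The numerator is at most $(2\pi\sigma^2)^{-m/2}$. Bound the denominator by (10), using the density of $\mathcal N(0,(\sigma^2+kb_1^2)\mathrm I_m)$. Outside an event of probability $O(k^{-1/2})$, the logarithm of the ratio is at most
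$$\frac m2\log\Big(1+\frac{kb_1^2}{\sigma^2}\Big)+\frac{\|y'\|^2}{2(\sigma^2+kb_1^2)}+\sqrt k=\frac m2\log\gamma+o(k).$$
By (28) and (31), the true support has posterior probability at most $e^{-\delta k}$ on $\{X\in\mathcal E\}$, outside an event of probability $O(k^{-1/2})$.

Choose $\theta>0$ so small that, for any $\hat S$, at most $e^{\delta k/2}$ supports $T$ satisfy $|T\setminus\hat S|<\theta k$. Those among them with posterior probability at most $e^{-\delta k}$ have total posterior mass at most $e^{-\delta k/2}$. Hence every decoder, randomized or not, satisfies
$$P\big(|S\setminus\hat S|<\theta k,\ X\in\mathcal E\big)=O(k^{-1/2}).$$
By (30), some $x\in\mathcal E$ has success probability $O(k^{-1/2}\log k)$. ∎

### 5.4. Proof of Proposition 1

Take $W\sim\mathcal N(0,\frac{\alpha}{\alpha-1})$ in (7). Since $BW+Z$ is not Gaussian, $I(BW;BW+Z)<\frac12\log\frac\alpha{\alpha-1}$. Thus
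$$C(\alpha)>C_-(\alpha)=\log\alpha+\frac{\alpha-1}2\log\frac\alpha{\alpha-1}>0 .$$

For the upper bound, fix an admissible $W$. Let $I_{1/2}$ be the value of $I(B;BW+Z)$ when $P(B=1)=1/2$. This mutual information is concave in $P(B=1)$ and vanishes at $0$ and $1$. Hence
$$\alpha I(B;BW+Z)\ge2I_{1/2}\min\{1,\alpha-1\}.$$
By (6), it suffices to show that $2I_{1/2}+I(Z;W+Z)\ge1/4$.

Let $g$ be the density of $W+Z$. Put $\mathcal J=\int g'^2/g$ and $b=\int\sqrt{g\varphi}$. Since $E[Z\mid W+Z]=-(g'/g)(W+Z)$, the minimum mean square error of $Z$ is $1-\mathcal J$. The maximum entropy bound gives
$$I(Z;W+Z)\ge-\tfrac12\log(1-\mathcal J)\ge\mathcal J/2+\mathcal J^2/4 .$$
The inequality $H_b(p)\le2\log2\,\sqrt{p(1-p)}$ gives $I_{1/2}\ge(1-b)\log2$.

For the unitary Fourier transform, $\int(1+4u^2)|\widehat{\sqrt g}(u)|^2du=1+\mathcal J$, and $|\widehat{\sqrt\varphi}|^2$ is the $\mathcal N(0,1/4)$ density. Plancherel's identity and the Cauchy–Schwarz inequality give
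$$b^2\le(1+\mathcal J)\,E\frac1{1+Z^2},\qquad E\frac1{1+Z^2}=\frac{P(Z>1)}{\varphi(1)}=0.6556\ldots<0.81^2 .$$
So $b\le0.81(1+\mathcal J/2)$, and
$$2I_{1/2}+I(Z;W+Z)\ge0.263-0.062\,\mathcal J+\mathcal J^2/4\ge0.263-0.062^2>\tfrac14 .\qquad∎$$

## 6. Numerical comparison

The table evaluates Proposition 1, with the intervals rounded outwards. No simulation is involved.

| $\alpha$ | Earlier sufficient constant $C_+(\alpha)$ | Interval containing $C(\alpha)$ |
|---|---|---|
| 2 | 1.386 | [1.039, 1.137] |
| 4 | 2.249 | [1.817, 2.000] |
| 10 | 3.251 | [2.776, 3.001] |

For $M=2k$, the optimal excess is between 18% and 25% smaller than the excess given by counting supports. For fixed $x_{\min}$, $\sigma$ and $\delta$, it is smaller than the excess in (3) by a factor of order $\log k$.

## 7. Conclusion

In the linear regime, an excess of $(2C(\alpha)+o(1))k/\log\gamma$ Gaussian measurements is necessary and sufficient for sparsity pattern recovery. The sufficient condition is uniform over all amplitudes above $x_{\min}$, and the converse applies to every decoder.

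The decoder is obtained from a minimax theorem, and we make no claim about its computational cost. We have not found a closed form for $C(\alpha)$. Exact recovery with $N=O(k)$ requires $\gamma=\Omega(\log k)$ [3], so Theorem 2 leaves uncovered the narrow range from order $\log k$ to order $\log k\,\log\log k$.
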